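\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Depth and Training Time of Tanh Networks Trained with Gradient Descent for Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the training time of a tanh network in the deep Ritz method (DRM) depends on its depth. The equation is $-\Delta u+wu=f$ on a smooth domain of fixed dimension $d\ge2$, with $f,w$ bounded, $w\ge c_w>0$, and a Dirichlet, Neumann or coercive Robin condition. The network is fully connected, with normalized inputs and $L$ hidden layers. It starts from Gaussian hidden weights of fixed scale and a zero output layer. Suppose that the chaos parameter $\chi$ of this initialization exceeds one, and let $L^*=(2\ln\frac1\epsilon-3\ln\ln\frac1\epsilon)/\ln\chi$. For every $L\le L^*-O(1)$, unprojected gradient descent and stochastic gradient descent reach $H^1$ error $O(\epsilon)$, at any fixed confidence, from $\epsilon^{-(d+2)}$ samples, with width and number of steps $\exp(O((\epsilon^2\chi^L)^{-1/3}))$. We prove a lower bound of the same form for a worst-case $f$. It holds for these algorithms in the overparameterized, small-step regime. At every width $\gtrsim L^5$, it also holds for the sum of the step sizes of any gradient method on the exact loss that never raises the loss above its initial value. For these algorithms, the least depth that permits polynomial training time is therefore $L^*+O(1)$.
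\end{abstract}

\section{Introduction}

Neural networks are now widely used as trial functions for partial differential equations (PDEs). Their approximation power is well understood. For instance, tanh networks with two hidden layers already approximate Sobolev functions at algebraic rates \cite{DLM}. For this purpose, approximation theory gives little reason to use more layers.

Much less is known about which approximations can be found by training. The constructions in \cite{DLM} use weights that grow as the error shrinks, whereas in practice one starts from random weights of a fixed scale. Networks initialized in this way learn high frequencies slowly \cite{Rahaman}.

For the deep Ritz method \cite{EY}, Jiao, Lai and Wang \cite{JLW} gave an analysis that includes the approximation, generalization and optimization errors. They train a sum of three-layer tanh networks by projected gradient descent (PGD) and obtain the $H^1$ rate $n^{-1/(288d^3+4)}$ from $n$ samples. Their initial weights grow like a power of $n$. They attribute the slow rate to these large weights and suggest trading weight size for depth. They leave open whether deep networks do better at a manageable cost, and how to treat gradient descent (GD) and stochastic gradient descent (SGD) without projection.

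This paper answers these questions for networks whose initial weights have a fixed scale. For the algorithms considered, depth is necessary for efficient training, and we find the required depth up to an additive constant.

\subsection{Main Results}

The network is defined in Section \ref{sec:drm}. It has normalized inputs, $L$ hidden layers of width $m$, Gaussian hidden weights and an output layer that starts at zero. The number $\chi$ is the factor by which one deep random layer stretches small squared distances. Without biases, $\chi>1$ holds exactly when the gain of the weights exceeds one, as it does for the common choice $5/3$. The formal statements are Theorems \ref{thm:upper} and \ref{thm:lower}.

\begin{theorem}[informal version]
Assume \eqref{assumption} and $\chi>1$. Let $\epsilon$ be small and
\[
1\le L\le L^*-C,\qquad L^*=\frac{2\ln(1/\epsilon)-3\ln\ln(1/\epsilon)}{\ln\chi}.
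\]
\begin{enumerate}
\item[(1)] With $n=\lceil\epsilon^{-(d+2)}\rceil$ samples, and with width and number of steps $\exp(C(\epsilon^2\chi^L)^{-1/3})$, GD and SGD reach $H^1$ error $C\epsilon$ with probability $0.99$.
\item[(2)] For some $f$ with $|f|\le1$, reaching this error takes time at least $\exp(c(\epsilon^2\chi^L)^{-1/3})$, with high probability. This holds for GD and SGD in the overparameterized, small-step regime. It also holds, at every width $m\ge CL^5$, for every gradient method on the exact loss that does not exceed its initial loss. In the latter case, time means the sum of the step sizes.
\end{enumerate}
\end{theorem}

The exponent has a simple heuristic explanation. A fraction $e^{-\Lambda}$ of the last hidden neurons has slope about $\chi^{L/2}\sqrt\Lambda$. Such a neuron responds to the frequency $1/\epsilon$ with strength $\exp(-1/(\epsilon\chi^{L/2}\sqrt\Lambda))$. The two factors balance at $\Lambda=(\epsilon^2\chi^L)^{-1/3}$.

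\subsection{Our Contributions}

\begin{enumerate}
\item We determine the logarithm of the training time, up to constant factors, at every depth up to $L^*-C$. The time is $\exp(\Theta(\epsilon^{-2/3}))$ at bounded depth and becomes polynomial at depth $L^*+O(1)$. This gap is due to training alone, since small shallow networks can represent the solution to the required accuracy.
\item At depth $O(\log n)$, with polynomial width and time, unprojected GD and SGD attain the rate $n^{-1/(d+2)}$ for all three boundary conditions. No assumption is made on the solution. The rates in \cite{JLW} are $n^{-1/(288d^3+4)}$ and, for the Dirichlet problem, $n^{-1/(576d^3+8)}$. Their bounds hold with probability $1-C/n$, whereas ours carries a factor $\delta^{-1/2}$ at failure probability about $\delta$.
\item The lower bound also covers $\chi\le1$, which includes the Xavier scale and the whole edge of chaos. There, every depth up to $c\epsilon^{-2/5}$ needs time at least $\exp(c\epsilon^{-2/5})$.
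\end{enumerate}

The main tool is a finite-width estimate for the complex neighbourhood on which a deep random network is holomorphic (Proposition \ref{prop:holo}). It controls the generalization error and also gives the lower bound. An eigenvalue estimate for the deep kernel (Proposition \ref{prop:eig}) matches it from the other side.

\subsection{Related Works}

The PGD analysis of \cite{JLW} has been developed for sums of deeper subnetworks in \cite{JLWYZ,JWYZ}. Lu et al.\ \cite{Lu} obtain the rate $n^{-1/(d+2)}$, up to a logarithm, for an exact minimizer of the discrete loss. They also prove a minimax lower bound $n^{-1/d}$, which we do not attain. Zhou et al.\ \cite{Zhou} prove optimal regression rates for GD and SGD on fully connected smooth networks under a source condition. For tanh, that condition forces the target to be $C^\infty$.

The parameter $\chi$ comes from the theory of signal propagation \cite{Poole,Schoenholz}. Di Lillo et al.\ \cite{DiLillo} computed the moments of the spectrum at infinite width, which show the frequency scale $\chi^{L/2}$. Closest in spirit is the observation of Panigrahi et al.\ \cite{PSG} that Gram matrices of tanh networks can be badly conditioned on low-dimensional data and that depth repairs this. Depth is used as a resource for fitting in \cite{BGW}, and \cite{RWL} separates constant from logarithmic depth in a different learning problem. We know of no earlier matching bounds for the training time of a PDE solver as a function of depth.

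Several ideas in our proofs are borrowed. Deep kernels and their concentration are from \cite{DFS}, and their interpretation through branching processes is from \cite{LT}. The small motion of the hidden layers under a zero output layer is used in \cite{Daniely}. Christoffel functions are combined with the matrix Chernoff inequality in \cite{CDL}. Small gradients for oscillating targets appear in \cite{MS}, and the first-order expansion in the boundary penalty appears in \cite{MZ}.

\subsection{Organization of This Paper}

Section \ref{sec:drm} describes the method and Section \ref{sec:pre} collects the tools. Section \ref{sec:dec} splits the error into three parts, which are estimated in Sections \ref{sec:app}--\ref{sec:opt}. Section \ref{sec:rate} proves the upper and lower bounds, and Section \ref{sec:con} concludes. The appendix proves Proposition \ref{prop:holo}.

\section{Deep Ritz Method}\label{sec:drm}

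Let $d\ge2$ and let $\Omega\subset(0,1)^d$ be a domain with $C^\infty$ boundary. Let $u$ solve $-\Delta u+wu=f$ in $\Omega$ with one of the boundary conditions
\[
u=0,\qquad \partial_{\mathbf n}u=g,\qquad u+\beta\,\partial_{\mathbf n}u=g\quad(\beta>0\text{ fixed}).
\]
We assume that
\begin{equation}\label{assumption}
f,w\text{ are bounded and measurable},\qquad w\ge c_w>0,\qquad g\in H^{1/2}(\partial\Omega).
\end{equation}
Then $\|u\|_{H^2(\Omega)}$ is bounded in terms of the data \cite[Chapter 2]{Grisvard}.

Fix a target accuracy $\epsilon$. Put $(\alpha,\tilde g)=(1/\epsilon,0)$ for the Dirichlet problem, $(0,g)$ for the Neumann problem and $(1/\beta,g/\beta)$ for the Robin problem. The Ritz loss is $\cL(v)=\frac12B(v,v)-F(v)$, where
\[
B(v,v')=\int_\Omega(\nabla v\cdot\nabla v'+wvv')+\alpha\int_{\partial\Omega}vv',\qquad F(v)=\int_\Omega fv+\int_{\partial\Omega}\tilde gv .
\]
We write $\|v\|_B^2=B(v,v)$. Draw independent uniform points $X_1,\dots,X_n$ in $\Omega$ and $Y_1,\dots,Y_n$ on $\partial\Omega$. Replacing the integrals by Monte Carlo sums, with weights $|\Omega|/n$ and $|\partial\Omega|/n$, gives $\widehat B$, $\widehat F$ and the discrete loss $\widehat\cL$.

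Let $\sigma=\tanh$. Fix a gain $\gamma>0$ and a bias scale $\gamma_b\ge0$. For $\xi\in\R^{d+1}$ define
\[
z^0=\xi,\qquad h^l=W^l\begin{pmatrix}\gamma z^{l-1}\\ \gamma_b\end{pmatrix},\qquad z^l=m^{-1/2}\sigma(h^l)\in\R^m,\qquad l=1,\dots,L.
\]
The input is normalized by $\phi(x)=(x,1)/\sqrt{1+|x|^2}\in\mathbb S^d$. With $W=(W^1,\dots,W^L)$ and $\theta=(a,W)$, the network is
\[
u_\theta(x)=a\cdot z(x,W),\qquad z(x,W)=z^L(\phi(x),W).
\]
Parameters carry the Euclidean norm. We start from $\theta_0=(0,W_0)$, where $W_0$ has independent $N(0,1)$ entries and is independent of the sample. All layers are trained by
\begin{equation}\label{alg}
\theta_{t+1}=\theta_t-\eta\nabla_\theta\cL_t(u_{\theta_t}),\qquad t=0,\dots,T-1.
\end{equation}
For GD, $\cL_t=\widehat\cL$. For SGD, $\cL_t$ is the discrete loss of a batch of interior and boundary points of any fixed size, drawn uniformly from the sample and independently of the past. We also allow GD on the exact loss, in which case $\cL_t=\widehat\cL=\cL$.

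With $Z\sim N(0,1)$, define
\[
V(q)=\gamma^2\E\sigma(\sqrt qZ)^2+\gamma_b^2,\qquad \chi(q)=\gamma^2\E\sigma'(\sqrt qZ)^2 .
\]
Let $q_1=\gamma^2+\gamma_b^2$ and $q_{l+1}=V(q_l)$. Since $V$ is increasing and $V<q_1$, the sequence $q_l$ decreases to a fixed point $q_\infty$. The three quantities that govern the paper are
\begin{equation}\label{Lambda}
\chi=\chi(q_\infty),\qquad N=\sum_{l=1}^L\chi^{l/2},\qquad \Lambda=(\epsilon N)^{-2/3}.
\end{equation}
If $\chi>1$, then $N\asymp\chi^{L/2}$ and
\begin{equation}\label{Lambda2}
\Lambda\asymp(\epsilon^2\chi^L)^{-1/3}=\chi^{(L^*-L)/3}\ln(1/\epsilon).
\end{equation}

\begin{remark}
We always have $\chi\le\gamma^2$. If $\gamma>1$, then $V(q)>q$ for small $q>0$, so $q_\infty>0$. In particular, $\chi>1$ implies $q_\infty>0$. If $\gamma>1$ and $\gamma_b=0$, the Gaussian Poincar\'e inequality, which is strict for nonlinear functions, gives $q_\infty=V(q_\infty)<q_\infty\chi$. Hence $\chi>1$ in this case.
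\end{remark}

Constants $c,C>0$ may depend on $d,\Omega,\gamma,\gamma_b,\beta,c_w$ and the norms in \eqref{assumption}. They never depend on $\epsilon,L,m,n$ or $T$. We always assume that $\epsilon$ is small in terms of the constants.

\section{Preliminaries}\label{sec:pre}

\subsection{Polynomials}

Let $\cP_J$ be the space of polynomials on $\R^d$ of total degree at most $J$. Write $\|v\|_{C^1}=\sup_{\bar\Omega}(|v|+|\nabla v|)$, with Euclidean and operator norms for vector-valued maps. For $0<\rho\le1$ let
\[
\cU_\rho=\{x+iy:\ x\in[-2,2]^d,\ y\in[-\rho,\rho]^d\}.
\]

\begin{lemma}\label{lem:cheb}
Let $v$ be holomorphic near $\cU_\rho$ with $|v|\le1$ on $\cU_\rho$. The truncation $P$ of its Chebyshev series on $[-1,1]^d$ to total degree $J$ satisfies $\|v-P\|_{C^1}\le C\rho^{-(d+2)}e^{-\rho J/4}$.
\end{lemma}
\begin{proof}
The set $\cU_\rho$ contains the product of the Bernstein ellipses with parameter $e^{\rho/2}$. So the coefficient with multi-index $\nu$ is at most $2^de^{-\rho|\nu|/2}$ in modulus. The corresponding Chebyshev polynomial has $C^1$ norm at most $1+|\nu|^2$. Now sum over $|\nu|>J$.
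\end{proof}

\begin{lemma}\label{lem:christoffel}
Let $\omega(x)=(\dist(x,\partial\Omega)+J^{-2})^{-1/2}$. For $P\in\cP_J$ and $x\in\bar\Omega$,
\[
P(x)^2\le CJ^d\omega(x)\|P\|_{L^2(\Omega)}^2,\qquad P(x)^2\le CJ^d\|P\|_{H^1(\Omega)}^2 .
\]
\end{lemma}
\begin{proof}
On the unit ball, the estimate for the Christoffel function in \cite{PX} states that
\[
P(x)^2\le C_dJ^d\big(\sqrt{1-|x|^2}+1/J\big)^{-1}\int_{|y|<1}P^2,\qquad |x|\le1.
\]
Since $\partial\Omega$ is smooth, there is $r_0>0$ such that each $x\in\bar\Omega$ lies in a closed ball of radius $r_0$ contained in $\bar\Omega$, at distance $\min\{r_0,\dist(x,\partial\Omega)\}$ from the boundary of that ball. This gives the first bound. For the second, apply the first to $P$ at the centre of the ball and to $\nabla P$ along the segment from the centre to $x$. Then integrate, using $\int_0^{r_0}s^{-1/4}ds<\infty$.
\end{proof}

\subsection{Deep Random Networks}

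\begin{proposition}\label{prop:holo}
There are constants $c_0,C_0$ with the following property. Let $m\ge C_0L^5$ and put
\[
\rho=\frac{c_0}{N\sqrt{L+\ln m}},\qquad r=e^{-C_0L}.
\]
With probability at least $1-1/m$, we have $\|W_0^l\|_{op}\le3\sqrt m$ for all $l$, and $z$ extends holomorphically to a neighbourhood of the set of complex $(\zeta,W)$ with $\zeta\in\cU_\rho$ and $\|W-W_0\|\le r$. On this set,
\[
\|z(\zeta,W)\|\le1,\qquad \|z(\zeta,W)-z(\zeta,W_0)\|\le m^{-1/2}.
\]
\end{proposition}

The proof is in the appendix. Note that $\rho^{-1}\le e^{CL}m^{1/10}$. For real $W$ with $\|W-W_0\|\le r/2$, it follows that
\begin{equation}\label{smooth}
\begin{gathered}
\|z(\cdot,W)\|_{C^1}\le e^{C_1L},\\
\|z(\cdot,W)-z(\cdot,W_0)\|_{C^1},\ \|D_Wz(\cdot,W)\|_{C^1},\ \|D_W^2z(\cdot,W)\|_{C^1}\le e^{C_1L}m^{-2/5},
\end{gathered}
\end{equation}
with a constant $C_1\ge C_0$. The first line is the chain rule with $|\sigma'|\le1$ and $\|W^l\|_{op}\le4\sqrt m$. The second is Cauchy's estimate applied to $z(\zeta,W)-z(\zeta,W_0)$.

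Let $c_p(q)=\E[\sigma(\sqrt qZ)\mathrm{He}_p(Z)]/\sqrt{p!}$ be the Hermite coefficients, which vanish for even $p$. Define
\[
\kappa_1(t)=\frac{\gamma^2t+\gamma_b^2}{q_1},\qquad \kappa_{l+1}=\psi_l\circ\kappa_l,\qquad \psi_l(t)=\frac{\gamma_b^2+\gamma^2\sum_pc_p(q_l)^2t^p}{q_{l+1}}.
\]
On $\mathbb S^d$, with its uniform probability measure, consider the kernels
\[
K(\xi,\xi')=\sum_pc_p(q_L)^2\kappa_L(\xi\cdot\xi')^p,\qquad K_m(\xi,\xi')=z^L(\xi,W_0)\cdot z^L(\xi',W_0).
\]

\begin{lemma}\label{lem:kernel}
With probability at least $1-m^{-1/2}$, $\|K_m-K\|_{L^2(\mathbb S^d\times\mathbb S^d)}\le e^{CL}m^{-1/4}$.
\end{lemma}
\begin{proof}
Fix $\xi,\xi'$. Given the earlier layers, the pairs $(h_i^l(\xi),h_i^l(\xi'))$ are independent centred Gaussians with a common covariance $\Sigma$. The Gram matrix of $z^l(\xi),z^l(\xi')$ has conditional mean $(\E\sigma(G_i)\sigma(G_j))_{i,j\le2}$, where $G\sim N(0,\Sigma)$. Its entries have conditional variance at most $1/m$. By Gaussian interpolation, the mean is a Lipschitz function of $\Sigma$, because $\sigma,\sigma',\sigma''$ are bounded. By Mehler's formula, iterating the mean gives $K$. The root mean square error $e_l$ after $l$ layers therefore satisfies $e_l\le Ce_{l-1}+Cm^{-1/2}$ with $e_0=0$. Integrate $e_L^2$ over $\xi,\xi'$ and apply Markov's inequality.
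\end{proof}

We denote by $\cG$ the event on which the conclusions of Proposition \ref{prop:holo} and Lemma \ref{lem:kernel} hold. It depends only on $W_0$, and $\mathbb P(\cG)\ge1-2m^{-1/2}$ when $m\ge C_0L^5$.

\section{Error Decomposition}\label{sec:dec}

The first lemma lets us treat the three boundary conditions together.

\begin{lemma}\label{lem:corrector}
There is $y$ with $\|y\|_{H^1(\Omega)}\le C$ such that $u^\circ=u-\epsilon y$ satisfies
\[
\alpha u^\circ-\tilde g=-\partial_{\mathbf n}u\ \text{ on }\partial\Omega,\qquad |B(u^\circ,v)-F(v)|\le C\epsilon\|v\|_B\quad(v\in H^1(\Omega)).
\]
\end{lemma}
\begin{proof}
For the Neumann and Robin problems take $y=0$. For the Dirichlet problem take $y=\mathbf n\cdot\nabla u$, with the normal $\mathbf n$ extended smoothly to $\bar\Omega$. Green's formula then gives $B(u^\circ,v)-F(v)=-\epsilon\int_\Omega(\nabla y\cdot\nabla v+wyv)$.
\end{proof}

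By Proposition \ref{prop:holo} and Lemma \ref{lem:cheb}, the networks that we meet are extremely close to polynomials. We therefore decompose the error inside $\cP_J$. For $\bar P\in\cP_J$ define
\[
\mathcal E_{gen}(\bar P)=\sup\{\widehat B(\bar P,P)-\widehat F(P):\ P\in\cP_J,\ \|P\|_B\le1\}.
\]

\begin{lemma}\label{lem:dec}
Suppose that $\widehat B(P,P)\ge\frac12\|P\|_B^2$ for all $P\in\cP_J$. Then for all $P,\bar P\in\cP_J$,
\[
\|P-u^\circ\|_B\le\|\bar P-u^\circ\|_B+4\mathcal E_{gen}(\bar P)+2\big(\widehat\cL(P)-\widehat\cL(\bar P)\big)_+^{1/2}.
\]
\end{lemma}
\begin{proof}
With $e=P-\bar P$,
\[
\widehat\cL(P)-\widehat\cL(\bar P)=\widehat B(\bar P,e)-\widehat F(e)+\tfrac12\widehat B(e,e)\ge\tfrac14\|e\|_B^2-\mathcal E_{gen}(\bar P)\|e\|_B .
\]
Solve this inequality for $\|e\|_B$.
\end{proof}

The three terms are the approximation, generalization and optimization errors.

\section{Approximation Error}\label{sec:app}

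In this section $\chi>1$ and $\Lambda\ge\ln(1/\epsilon)$. Then $1\le N\le1/\epsilon$ and $L\le C\ln(1/\epsilon)$. So factors $e^{CL}$ and $\epsilon^{-C}$ can be absorbed into $e^{C\Lambda}$.

\begin{lemma}\label{lem:hermite}
For odd $p$ and $q\in[q_\infty,q_1]$, we have $|c_p(q)|\ge e^{-C\sqrt p}$.
\end{lemma}
\begin{proof}
The identities $\tanh t=\int_0^\infty\sin(vt)/\sinh(\pi v/2)\,dv$ and $\E[e^{ivZ}\mathrm{He}_p(Z)]=(iv)^pe^{-v^2/2}$ give
\[
|c_p(q)|=\frac1{\sqrt{p!\,q}}\int_0^\infty\frac{v^pe^{-v^2/2}}{\sinh(\pi v/(2\sqrt q))}\,dv .
\]
The integrand is positive. Since $q_\infty>0$, it is at least $(p/e)^{p/2}e^{-C\sqrt p}$ on $[\sqrt p,\sqrt p+1]$. Now use $p!\le e\sqrt p\,(p/e)^p$.
\end{proof}

\begin{proposition}\label{prop:eig}
Let $\lambda_j$ be the eigenvalue of $K$ on the spherical harmonics of degree $j$, and let $k=\lceil1/\epsilon\rceil$. Then $\lambda_j\ge e^{-C\Lambda}$ for every odd $j\le k$.
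\end{proposition}
\begin{proof}
Each $\psi_l$ and $\kappa_l$ has nonnegative Taylor coefficients with sum one. So $\kappa_L(t)=\E t^\nu$ for a random integer $\nu\ge0$.

We first estimate the moments of $\nu$. Since $t\sigma'(t)<\sigma(t)$ for $t>0$, we have $qV'(q)<V(q)$ for $q>0$. Thus $V'(q_\infty)<1$, and $q_l\to q_\infty$ geometrically. By Parseval's identity, $\psi_l'(1)=q_l\chi(q_l)/q_{l+1}$ and $\psi_l''(1)\le C$. Hence
\[
\mu_l:=\kappa_l'(1)=\frac{\gamma^2}{q_l}\prod_{i<l}\chi(q_i)\asymp\chi^l,\qquad
\frac{\kappa_{l+1}''(1)}{\mu_{l+1}}=\frac{\kappa_l''(1)}{\mu_l}+\frac{\psi_l''(1)}{\psi_l'(1)}\mu_l .
\]
Summing the second identity gives $\kappa_L''(1)\le C\mu_L^2$. So $\E\nu=\mu_L\asymp N^2$ and $\E\nu^2\le C\mu_L^2$. By the Cauchy--Schwarz inequality, $\kappa_L(0)=\mathbb P(\nu=0)\le1-c$. Each $\psi_l$ is a constant plus an odd series, so $\kappa_L$ is increasing on $[-1,1]$. Therefore $\kappa_L(-1)\le1-c$.

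Choose an odd $p\in[\Lambda^2,\Lambda^2+2]$, and let $S$ be the sum of $p$ independent copies of $\nu$. Then
\[
\mathbb P(S\text{ is odd})=\frac{1-\kappa_L(-1)^p}2\ge\frac{1-(1-c)^p}2,\qquad \mathbb P\big(|S-p\mu_L|>p\mu_L/2\big)\le\frac Cp .
\]
Let $I$ be the set of odd integers in $[p\mu_L/2,\,2p\mu_L]$. Since $\Lambda$ is large, $\mathbb P(S\in I)\ge1/4$. For $s\in I$ we have $s\asymp\Lambda^2N^2$, whereas $k\asymp\Lambda^{3/2}N$ by \eqref{Lambda}. Thus
\begin{equation}\label{srange}
k\le s\le C\epsilon^{-2},\qquad k^2/s\le C\Lambda\qquad(s\in I).
\end{equation}

By the Funk--Hecke and Rodrigues formulas, the eigenvalue of $(\xi\cdot\xi')^s$ in degree $j$ is
\[
\lambda_{s,j}=\Gamma\Big(\frac{d+1}2\Big)\,2^{-s}\binom{s}{(s+j)/2}\frac{\Gamma(\frac{s+j}2+1)}{\Gamma(\frac{s+j+d+1}2)}
\]
if $s-j$ is even and nonnegative, and zero otherwise. The entropy bound for binomial coefficients gives $2^{-s}\binom{s}{(s+j)/2}\ge e^{-j^2/s}/(s+1)$. The last quotient is at least $cs^{-(d-1)/2}$. So \eqref{srange} implies $\lambda_{s,j}\ge e^{-C\Lambda}$ for $s\in I$ and odd $j\le k$. Finally, keeping only the term $\kappa_L(t)^p=\E t^S$ in $K$ gives
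\[
\lambda_j\ge c_p(q_L)^2\sum_{s\in I}\mathbb P(S=s)\lambda_{s,j}\ge e^{-C\Lambda},
\]
by Lemma \ref{lem:hermite}.
\end{proof}

\begin{theorem}\label{thm:app}
There is $C_2$ such that the following holds on $\cG$ when $m\ge e^{C_2\Lambda}$. There is a vector $\bar a$, independent of the sample, with
\[
\|\bar a\|\le e^{C_2\Lambda},\qquad \|\bar a\cdot z(\cdot,W_0)-u^\circ\|_B\le C\epsilon .
\]
\end{theorem}
\begin{proof}
Extend $u$ and $y$ to functions supported in $[-2,2]^d$, with bounded norms in $H^2$ and $H^1$ respectively. The map $\phi$ is a diffeomorphism of $\R^d$ onto the open upper hemisphere. Use it to move $u^\circ=u-\epsilon y$ to that hemisphere, and extend the result to an odd function on $\mathbb S^d$. Let $U=\sum_jU_j$ be the projection of this function onto the harmonics of degree $j\le k$. Only odd degrees occur. The spectral description of $H^s(\mathbb S^d)$ gives
\[
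\|U\|_{H^2(\mathbb S^d)}\le C,\qquad \|U\circ\phi-u^\circ\|_{H^i(\Omega)}\le C(k^{i-2}+\epsilon k^{i-1})\le C\epsilon^{2-i}\quad(i=0,1).
\]
Since $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_{L^2(\Omega)}\|v\|_{H^1(\Omega)}$ and $\alpha\le1/\epsilon$, we get $\|U\circ\phi-u^\circ\|_B\le C\epsilon$.

Put $\widetilde U=\sum_j\lambda_j^{-1}U_j$, summed over odd $j\le k$, and
\[
\bar a=\int_{\mathbb S^d}\widetilde U(\xi)\,z^L(\xi,W_0)\,d\xi .
\]
By Proposition \ref{prop:eig}, $\|\bar a\|\le\|\widetilde U\|_{L^2}\le e^{C\Lambda}$. The difference $e=\bar a\cdot z(\cdot,W_0)-U\circ\phi$ equals $((K_m-K)\widetilde U)\circ\phi$. Lemma \ref{lem:kernel} gives $\|e\|_{L^2(\Omega)}\le e^{C\Lambda}m^{-1/4}$. Cauchy's estimate gives $\|e\|_{H^2(\Omega)}\le C\rho^{-2}\|\bar a\|+C\le e^{C\Lambda}m^{1/5}$. By interpolation, $\|e\|_B^2\le e^{C\Lambda}m^{-1/20}$. This is at most $\epsilon^2$ if $C_2$ is large.
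\end{proof}

\section{Generalization Error}\label{sec:gen}

\begin{theorem}\label{thm:gen}
Fix $D\ge1$. Let $J=\lceil D/\epsilon\rceil$ and $n\ge\epsilon^{-(d+2)}$. Let $\bar P\in\cP_J$ be independent of the sample, with $\|\bar P-u^\circ\|_B\le D\epsilon$. For every $\delta\in(0,1)$, with probability at least $1-\delta-\epsilon^2$,
\[
\widehat B(P,P)\ge\tfrac12\|P\|_B^2\quad(P\in\cP_J),\qquad \mathcal E_{gen}(\bar P)\le C\delta^{-1/2}\epsilon .
\]
The constants may depend on $D$.
\end{theorem}
\begin{proof}
Let $(e_i)$ be a $B$-orthonormal basis of $\cP_J$. Lemma \ref{lem:christoffel}, applied to polynomials and to their partial derivatives, gives
\begin{equation}\label{leverage}
\sum_ie_i(x)^2\le CJ^d,\qquad \sum_i|\nabla e_i(x)|^2\le CJ^d\omega(x)\le CJ^{d+1}\qquad(x\in\bar\Omega).
\end{equation}
In this basis, $\widehat B$ is a sum of $2n$ independent positive semidefinite matrices, and its mean is the identity. Since $\alpha\le J$, each summand has norm at most $R_0=CJ^{d+1}/n\le C\epsilon$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} gives
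\[
\mathbb P\big(\lambda_{\min}(\widehat B)\le\tfrac12\big)\le(\dim\cP_J)\,e^{-1/(8R_0)}\le\epsilon^2 .
\]

Next, $\mathcal E_{gen}(\bar P)^2=\sum_i\hat r_i^2$, where $\hat r_i=\widehat B(\bar P,e_i)-\widehat F(e_i)$. By Lemma \ref{lem:corrector}, $\sum_i(\E\hat r_i)^2\le C\epsilon^2$. By independence and \eqref{leverage},
\[
\sum_i\operatorname{Var}\hat r_i\le\frac{CJ^d}n\Big(\int_\Omega\omega|\nabla\bar P|^2+\|w\bar P-f\|_{L^2(\Omega)}^2+\|\alpha\bar P-\tilde g\|_{L^2(\partial\Omega)}^2\Big).
\]
We check that the three terms in the bracket are bounded. This is clear for the second. For the first,
\[
\int_\Omega\omega|\nabla\bar P|^2\le2\int_\Omega\dist(x,\partial\Omega)^{-1/2}|\nabla u|^2+2J\|\bar P-u\|_{H^1(\Omega)}^2\le C .
\]
Here we used that $\nabla u\in H^1(\Omega)$ has uniformly bounded $L^2$ traces on the surfaces parallel and close to $\partial\Omega$. For the third, Lemma \ref{lem:corrector} gives
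\[
\|\alpha\bar P-\tilde g\|_{L^2(\partial\Omega)}\le\sqrt\alpha\,\|\bar P-u^\circ\|_B+\|\partial_{\mathbf n}u\|_{L^2(\partial\Omega)}\le C .
\]
Hence $\E\,\mathcal E_{gen}(\bar P)^2\le C\epsilon^2$, and Markov's inequality finishes the proof. For the exact loss, $\widehat B=B$ and the variances vanish.
\end{proof}

\section{Optimization Error}\label{sec:opt}

This section holds for every value of $\chi$. Put
\[
M=e^{C_1L}\epsilon^{-(d+3)},
\]
so that $M\ge\max\{2,1/r\}$. Write $\cL_t(v)=\frac12B_t(v,v)-F_t(v)$. The form $B_t$ is positive semidefinite. We will use the bounds
\begin{equation}\label{forms}
|B_t(v,v')|\le M\|v\|_{C^1}\|v'\|_{C^1},\qquad |F_t(v)|\le M\|v\|_{C^1}.
\end{equation}
They hold for the exact loss, and for every sample if $g=0$. If $n=\lceil\epsilon^{-(d+2)}\rceil$, they hold whenever $\max_j|\tilde g(Y_j)|\le n$. By Chebyshev's inequality, this has probability at least $1-C/n$.

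\begin{theorem}\label{thm:opt}
Fix $W_0\in\cG$ and a sample for which \eqref{forms} holds. Let $0<\eta\le M^{-3}$, $R=\max\{T,1/\eta\}$ and $m\ge R^{10}$. Then the iteration \eqref{alg} has the following properties.
\begin{enumerate}
\item[(1)] For $t\le T$, $\|a_t\|\le\eta M^2t\le t$ and $\|W_t-W_0\|\le r/2$.
\item[(2)] There is $\tilde a$ with $\|\tilde a\|\le T$, independent of the batches, such that $\tilde v=\tilde a\cdot z(\cdot,W_0)$ satisfies
\begin{gather*}
\widehat\cL(\tilde v)\le\widehat\cL(a\cdot z(\cdot,W_0))+\frac{\|a\|^2}{2\eta T}\qquad(a\in\R^m),\\
\big(\E\|u_{\theta_T}-\tilde v\|_{C^1}^2\big)^{1/2}\le2M^6\eta\sqrt T(1+\eta T)+4MR^{-2}.
\end{gather*}
The expectation is over the batches.
\item[(3)] If $\cL_t=\widehat\cL$ for all $t$, then $\widehat\cL(u_{\theta_t})$ is nonincreasing.
\end{enumerate}
\end{theorem}
\begin{proof}
The two bounds in \eqref{smooth} are at most $M$ and $MR^{-4}$. Write
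\[
\cL_t(u_\theta)=\tfrac12a^\top H_t(W)a-b_t(W)\cdot a .
\]
If $\|W-W_0\|\le r/2$, then $0\preceq H_t(W)\preceq M^3I$ and $\|b_t(W)\|\le M^2$. Moreover,
\[
\|H_t(W)-H_t(W_0)\|\le2M^3R^{-4},\qquad \|b_t(W)-b_t(W_0)\|\le M^2R^{-4}.
\]

(1) Suppose that the claim holds up to time $t<T$. From $a_{t+1}=(I-\eta H_t(W_t))a_t+\eta b_t(W_t)$ we get $\|a_{t+1}\|\le\|a_t\|+\eta M^2$. For $s\le t$,
\[
\|\nabla_W\cL_s(u_{\theta_s})\|\le(M^2R+M)\,R\,MR^{-4}\le2M^3R^{-2}.
\]
Hence $\|W_{t+1}-W_0\|\le2/R\le2M^{-3}\le r/2$.

(2) Let $H$ and $b$ be the means of $H_t(W_0)$ and $b_t(W_0)$ over the batch. Put $\tilde a_0=0$, $\tilde a_{t+1}=(I-\eta H)\tilde a_t+\eta b$ and $\tilde a=\tilde a_T$. As in (1), $\|\tilde a\|\le T$. This iteration is gradient descent on the convex quadratic $Q(a)=\widehat\cL(a\cdot z(\cdot,W_0))$. Since $\eta\|H\|\le1$, the values $Q(\tilde a_t)$ are nonincreasing and
\[
2\eta\big(Q(\tilde a_{t+1})-Q(a)\big)\le\|\tilde a_t-a\|^2-\|\tilde a_{t+1}-a\|^2 .
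\]
Summing over $t$ gives the first claim. For the second, write
\[
a_{t+1}-\tilde a_{t+1}=(I-\eta H)(a_t-\tilde a_t)+\eta\mathfrak m_t+\mathfrak e_t,\qquad \mathfrak m_t=(H-H_t(W_0))a_t+b_t(W_0)-b .
\]
The $\mathfrak m_t$ are martingale differences with $\|\mathfrak m_t\|\le2M^5(1+\eta T)$. The term $\mathfrak e_t$ comes from replacing $W_t$ by $W_0$, and $\|\mathfrak e_t\|\le3R^{-3}$. Since $I-\eta H$ is a fixed contraction,
\[
\big(\E\|a_T-\tilde a\|^2\big)^{1/2}\le2M^5\eta\sqrt T(1+\eta T)+3R^{-2}.
\]
It remains to note that $\|u_{\theta_T}-\tilde v\|_{C^1}\le M\|a_T-\tilde a\|+MR^{-3}$.

(3) The iterates lie in the convex set $\{\|a\|\le R,\ \|W-W_0\|\le r/2\}$. There, \eqref{smooth} and \eqref{forms} bound the Hessian of $\theta\mapsto\widehat\cL(u_\theta)$ by
\[
M^3(1+R^{-3})^2+M^3(R+1)(R+2)R^{-4}\le2M^3\le2/\eta .
\]
The claim follows from Taylor's formula.
\end{proof}

\section{Convergence Rate and Training Time of DRM}\label{sec:rate}

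\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Assume \eqref{assumption} and $\chi>1$. Fix a sufficiently large constant $A$, and let $\epsilon$ be small in terms of $A$. Let $L\ge1$ be any depth with $\Lambda\ge\ln(1/\epsilon)$, and set
\[
n=\lceil\epsilon^{-(d+2)}\rceil,\qquad T=\lceil e^{A\Lambda}\rceil,\qquad \eta=T^{-7/8},\qquad m=T^{10}.
\]
For each of the three boundary conditions, each version of \eqref{alg} and each $\delta\in(0,1)$, with probability at least $1-\delta-\epsilon$,
\[
\|u_{\theta_T}-u\|_{H^1(\Omega)}\le C(A)\,\delta^{-1/2}\epsilon\asymp\delta^{-1/2}n^{-\frac1{d+2}} .
\]
\end{theorem}
\begin{proof}
We work on $\cG$ and on the event \eqref{forms}. We have $M\le e^{C\Lambda}$ with $C$ independent of $A$. So for large $A$, Theorem \ref{thm:app} applies, and Theorem \ref{thm:opt} applies with $R=T$. Put $\bar v=\bar a\cdot z(\cdot,W_0)$. For large $A$ we obtain $\|\bar a\|\le T$ and
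\[
\widehat\cL(\tilde v)-\widehat\cL(\bar v)\le e^{2C_2\Lambda}T^{-1/8}\le\epsilon^2,\qquad
\big(\E\|u_{\theta_T}-\tilde v\|_{C^1}^2\big)^{1/2}\le8M^6T^{-1/4}\le\epsilon^2 .
\]
In particular, $\|u_{\theta_T}-\tilde v\|_{C^1}\le\epsilon$ except with probability $\epsilon^2$.

Since $L+\ln m\le CA\Lambda$ and $1/N=\epsilon\Lambda^{3/2}$, we have
\[
\rho\ge c\,\epsilon\Lambda/\sqrt A\ge\epsilon .
\]
The functions $\tilde v$ and $\bar v$ are bounded by $T$ on $\cU_\rho$. Let $P$ and $\bar P$ be their Chebyshev truncations of degree $J=\lceil D/\epsilon\rceil$. If $D$ is large in terms of $A$, Lemma \ref{lem:cheb} gives
\[
\|P-\tilde v\|_{C^1},\ \|\bar P-\bar v\|_{C^1}\le CT\epsilon^{-(d+2)}e^{-cD\Lambda/\sqrt A}\le T^{-3}.
\]
By \eqref{forms}, each truncation changes $\widehat\cL$ by at most $M(MT+2)T^{-3}\le\epsilon^2$. Hence $\widehat\cL(P)-\widehat\cL(\bar P)\le3\epsilon^2$. Also $\|\bar P-u^\circ\|_B\le C\epsilon$ by Theorem \ref{thm:app}.

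The polynomial $\bar P$ does not depend on the sample, so Theorem \ref{thm:gen} applies conditionally on $W_0$. Lemma \ref{lem:dec} then gives $\|P-u^\circ\|_B\le C(A)\delta^{-1/2}\epsilon$. Since $\|u^\circ-u\|_{H^1}\le C\epsilon$ and $\|u_{\theta_T}-P\|_{C^1}\le2\epsilon$, the bound follows. The failure probability is at most $2m^{-1/2}+C/n+2\epsilon^2+\delta\le\delta+\epsilon$.
\end{proof}

\subsection{Lower Bound}

Call $\theta_0,\dots,\theta_T$ a \emph{stable gradient sequence} with step sizes $\eta_t\ge0$ if, for all $t<T$,
\begin{equation}\label{stable}
\cL(u_{\theta_t})\le\cL(u_{\theta_0}),\qquad \|\theta_{t+1}-\theta_t\|\le\eta_t\max_{s\le t}\|\nabla_\theta\cL(u_{\theta_s})\| .
\end{equation}
The second condition allows momentum, projection onto a closed convex set containing $\theta_0$, different rates in different layers, and any preconditioner whose norm is included in $\eta_t$. It places no restriction on how far the parameters move.

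\begin{theorem}\label{thm:lower}
Let $\gamma>0$ and $\gamma_b\ge0$ be arbitrary, let $w=1$ and $g=0$, and fix $D\ge1$. There are constants $c,C_3$, depending also on $D$, such that for every small $\epsilon$ there is $f$ with $|f|\le1$ and the following property. Suppose that
\[
\Lambda\ge C_3\big(L+\ln(1/\epsilon)\big),\qquad m\ge C_0L^5 .
\]
Then with probability at least $1-2m^{-1/2}$ over $W_0$, for each of the three boundary conditions:
\begin{enumerate}
\item[(1)] Every stable gradient sequence with $\|u_{\theta_T}-u\|_{H^1(\Omega)}\le D\epsilon$ has $\sum_{t<T}\eta_t\ge e^{c\Lambda}$.
\item[(2)] Every run of \eqref{alg}, on a sample of any size, with $\eta\le M^{-3}$, $m\ge\max\{T,1/\eta\}^{10}$ and $\|u_{\theta_T}-u\|_{H^1(\Omega)}\le D\epsilon$ has $T\ge e^{c\Lambda}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm of Theorem \ref{thm:upper} satisfies the conditions on $\eta$ and $m$ in (2). On the exact loss it also satisfies \eqref{stable}, by Theorem \ref{thm:opt}(3). So both lower bounds are attained, up to the constant in the exponent. The usual feature-learning scalings multiply the rates of the layers by fixed powers of $m$. By (1), stable training on the exact loss under such a scaling still needs width or time $e^{c'\Lambda}$.
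\end{remark}

\begin{proof}
\emph{Step 1: the right-hand side.} Choose a cube $x^0+[-r_1,r_1]^d\subset\Omega$ and a nonzero $\varphi\in C_c^\infty((-1,1)^{d-1})$. For a large integer $k$ put
\[
\vartheta(t)=(1-t^2)^2\sin\big((k+6)\arccos t\big)\quad(|t|\le1),\qquad \vartheta(t)=0\quad(|t|>1).
\]
On $[-1,1]$, this is $(1-t^2)^{5/2}$ times the Chebyshev polynomial of the second kind of degree $k+5$. So $\vartheta\in C^2(\R)$, and $\vartheta$ is orthogonal in $L^2(\R)$ to all polynomials of degree at most $k$. Differentiation gives $|\vartheta^{(i)}|\le Ck^i$ for $i\le2$, and $\|\vartheta'\|_{L^2}\ge ck$. Define
\[
u(x)=c'k^{-2}\vartheta(t_1)\varphi(t_2,\dots,t_d),\qquad t=(x-x^0)/r_1,\qquad f=u-\Delta u,
\]
where the constant $c'$ is so small that $|f|\le1$. Since $\|u\|_{H^1}\ge c/k$, we can choose $k\asymp1/\epsilon$ with $\|u\|_{H^1}\ge2D\epsilon$.

The function $u$ has compact support in $\Omega$, so it solves all three boundary value problems. Integration by parts gives
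\begin{equation}\label{orth}
F(v)=(u,v)_{H^1(\Omega)}\quad(v\in H^1(\Omega)),\qquad \int_\Omega fP=\int_\Omega u\,(P-\Delta P)=0\quad(P\in\cP_k).
\end{equation}

\emph{Step 2: the features are almost orthogonal to $f$.} Let $\Phi(W)=\int_\Omega f(x)z(x,W)\,dx$, so that $F(u_\theta)=a\cdot\Phi(W)$. We claim that there is $c_1>0$ such that, for all large $C_3$, on $\cG$,
\begin{equation}\label{blind}
\|\Phi(W)\|\le e^{-c_1\Lambda}\qquad\text{for all complex $W$ with }\|W-W_0\|\le r .
\end{equation}
Let $m_1=\lceil e^\Lambda\rceil$, and note that $m_1\ge C_0L^5$. If $m\le m_1$, then $L+\ln m\le3\Lambda$, so $\rho\ge c\epsilon\Lambda$ and $\rho k\ge c\Lambda$. Apply Lemma \ref{lem:cheb} with $J=k$ to the component of $z(\cdot,W)$ along any unit vector. By \eqref{orth},
\[
\|\Phi(W)\|\le C\epsilon^{-(d+2)}e^{-c\Lambda}\le e^{-c\Lambda/2}.
\]

To treat larger widths, consider the deterministic number
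\[
\mathcal I=\int_\Omega\int_\Omega f(x)f(x')K(\phi(x),\phi(x'))\,dx\,dx'.
\]
The same integral with $K_m$ in place of $K$ equals $\|\Phi(W_0)\|^2$. So on $\cG$, at any width,
\[
\big|\,\|\Phi(W_0)\|^2-\mathcal I\,\big|\le e^{CL}m^{-1/4}.
\]
At width $m_1$ the event $\cG$ is nonempty, and therefore $\mathcal I\le e^{-c\Lambda}+e^{CL-\Lambda/4}$. For $m>m_1$ it follows that
\[
\|\Phi(W_0)\|^2\le e^{-c\Lambda}+2e^{CL-\Lambda/4}.
\]
Finally, $\|\Phi(W)-\Phi(W_0)\|\le m^{-1/2}\le e^{-\Lambda/2}$ by Proposition \ref{prop:holo}. This proves \eqref{blind}.

\emph{Step 3: networks near the initialization are inaccurate.} Let $\|W-W_0\|\le r$ and $\|a\|\le e^{c_1\Lambda/2}$. By \eqref{orth} and \eqref{blind}, for large $C_3$,
\begin{equation}\label{far}
\|u_\theta-u\|_{H^1}^2\ge\|u\|_{H^1}^2-2a\cdot\Phi(W)\ge4D^2\epsilon^2-2e^{-c_1\Lambda/2}>D^2\epsilon^2 .
\end{equation}
Together with Theorem \ref{thm:opt}(1), this proves (2).

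\emph{Step 4: stable sequences leave slowly.} Let $\|\theta-\theta_0\|\le r/2$ and $\cL(u_\theta)\le\cL(u_{\theta_0})=0$. Then $\|a\|\le1$ and
\[
\|u_\theta\|_B^2\le2F(u_\theta)\le2e^{-c_1\Lambda}.
\]
Let $\dot u$ be the derivative of $u_\theta$ in a unit direction of the parameter space. By \eqref{smooth} and \eqref{forms}, $\|\dot u\|_B\le2M^{3/2}$. By \eqref{blind} and Cauchy's estimate for $\Phi$, $|F(\dot u)|\le(1+2/r)e^{-c_1\Lambda}$. The directional derivative of the loss is $B(u_\theta,\dot u)-F(\dot u)$. Hence, for large $C_3$,
\[
\|\nabla_\theta\cL(u_\theta)\|\le CM^2e^{-c_1\Lambda/2}\le\frac r2\,e^{-c_1\Lambda/4}.
\]
If $\sum_{t<T}\eta_t\le e^{c_1\Lambda/4}$, induction using \eqref{stable} shows that $\|\theta_t-\theta_0\|\le r/2$ for all $t\le T$. Then \eqref{far} applies to $\theta_T$. This proves (1).
\end{proof}

\begin{corollary}
Measure the training time, for worst-case $f$ and error $O(\epsilon)$, in either sense of Theorem \ref{thm:lower}.
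\begin{enumerate}
\item[(1)] If $\chi>1$, there is $C_4$ such that for $1\le L\le L^*-C_4$ the optimal time is
\[
\exp\big(\Theta((\epsilon^2\chi^L)^{-1/3})\big).
\]
At $L=\lfloor L^*-C_4\rfloor$, the width and the number of steps in Theorem \ref{thm:upper} are polynomial in $1/\epsilon$. If $L^*-L\to\infty$ as $\epsilon\to0$, the time exceeds every power of $1/\epsilon$.
\item[(2)] If $\chi\le1$, the time is at least $\exp(c\epsilon^{-2/5})$ for every $L\le c\epsilon^{-2/5}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), use \eqref{Lambda2} and $L\le C\ln(1/\epsilon)$. If $C_4$ is large, the conditions on $\Lambda$ in Theorems \ref{thm:upper} and \ref{thm:lower} both hold. For (2), $N\le L$ gives $\Lambda\ge(\epsilon L)^{-2/3}\ge c^{-2/3}\epsilon^{-2/5}$. For small $c$, this exceeds $C_3(L+\ln(1/\epsilon))$.
\end{proof}

\section{Conclusion}\label{sec:con}

For tanh networks with a fixed-scale Gaussian initialization, $\chi>1$ and a zero output layer, the logarithm of the DRM training time has order $(\epsilon^2\chi^L)^{-1/3}$ below the depth $L^*$, for the algorithms considered here. At that depth, GD and SGD reach the rate $n^{-1/(d+2)}$ at polynomial cost, without projection and without large weights.

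The upper bound works in a regime where the hidden layers move little, and we have not optimized its polynomial exponents or its dependence on $d$. The lower bound does not cover sampled losses at moderate width, or steps that raise the loss above its initial value. It is open whether sampling noise or such unstable steps can take the place of depth.

\appendix

\section{Proof of Proposition \ref{prop:holo}}

On the strip $|\operatorname{Im}t|\le\pi/4$ we have $|\sigma|\le1$ and $|\sigma'|\le2$. Since $\sigma''=-2\sigma\sigma'$, Gr\"onwall's inequality gives
\begin{equation}\label{mult}
|\sigma(h+\Delta)-\sigma(h)|\le e^{2|\Delta|}\sigma'(h)|\Delta|\qquad(h\in\R,\ \Delta\in\mathbb C,\ |\Delta|\le\pi/4).
\end{equation}
Put $\ell=L+\ln m$. For small $c_0$ we have $\rho\le1/(2\sqrt d)$. Then $\phi(\zeta)=(\zeta,1)/(1+\sum_i\zeta_i^2)^{1/2}$ is holomorphic near $\cU_\rho$, with bounded values and derivatives. We first bound the imaginary parts of the pre-activations at one complex input. We then extend the bound to nearby inputs and weights.

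\medskip
\emph{Step 1: one input.} Fix $\zeta=x+iy\in\cU_\rho$ and take $W=W_0$. Let $h^l\in\R^m$ be the pre-activation at $x$, and let $h^l+\Delta^l$ be the pre-activation at $\zeta$. Given the first $l-1$ layers, the pairs $(h_i^l,\Delta_i^l)\in\R\times\mathbb C$ are independent and identically distributed centred Gaussians. Denote their conditional second moments by
\[
\hat q_l=\E(h_i^l)^2,\qquad s_l^2=\E|\Delta_i^l|^2 .
\]
Then $\hat q_1=q_1$ and $s_1\le C\rho$, and
\[
\hat q_{l+1}=\frac{\gamma^2}m\sum_i\sigma(h_i^l)^2+\gamma_b^2,\qquad s_{l+1}^2=\frac{\gamma^2}m\sum_i|\sigma(h_i^l+\Delta_i^l)-\sigma(h_i^l)|^2 .
\]
The induction below shows that these quantities are well defined up to the first layer at which \eqref{conc} fails.

Write $\Delta_i^l=\kappa h_i^l+\Delta'$, with $\kappa\in\mathbb C$ and with $\Delta'$ centred and independent of $h_i^l$. As $|h|$ grows, $\sigma'(h)^2$ decreases and $h^2$ increases, so these two variables are negatively correlated. Therefore, conditionally,
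\[
\gamma^2\E\big[\sigma'(h_i^l)^2|\Delta_i^l|^2\big]\le\chi(\hat q_l)s_l^2 .
\]
Let $D$ be a large constant and $\tau=D\sqrt{\ell/m}$. Because $m\ge C_0L^5$, we can make $L^2\tau$ as small as we wish by taking $C_0$ large in terms of $D$. We use a Gaussian tail bound, Hoeffding's inequality and Bernstein's inequality for subexponential variables. They show that, except with conditional probability $e^{-cD^2\ell}$,
\begin{equation}\label{conc}
\begin{gathered}
\max_i|\Delta_i^l|\le D\sqrt\ell\,s_l,\qquad \hat q_{l+1}\ge V(\hat q_l)-\tau,\\
\frac{\gamma^2}m\sum_i\sigma'(h_i^l)^2|\Delta_i^l|^2\le(\chi(\hat q_l)+\tau)s_l^2 .
\end{gathered}
\end{equation}

Suppose that \eqref{conc} holds at each layer. The function $V$ is increasing and $V(q)/q$ is decreasing, so $V(q)\ge\min\{q,q_\infty\}$. Hence $\hat q_l\ge q_\infty-l\tau$. The function $\chi(q)$ is decreasing. It is also Lipschitz, since its derivative is $\frac{\gamma^2}2\E(\sigma'^2)''(\sqrt qZ)$. Thus $\chi(\hat q_l)+\tau\le\chi+CL\tau$. As long as $D\sqrt\ell\,s_l\le1/4$, inequality \eqref{mult} yields
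\begin{equation}\label{growth}
s_{l+1}\le\sqrt\chi\,\exp\big(2D\sqrt\ell\,s_l+CL\tau\big)\,s_l .
\end{equation}
We may assume that $CL^2\tau\le1/2$. We claim that $s_l\le e\chi^{(l-1)/2}s_1$ for all $l\le L$. If this holds up to $l$, then
\[
\sum_{i\le l}2D\sqrt\ell\,s_i\le CD\sqrt\ell\,N\rho=CDc_0\le\tfrac12,
\]
provided that $c_0$ is small in terms of $D$. So \eqref{growth} applies at layers $1,\dots,l$, and multiplying these inequalities gives the claim for $l+1$. We conclude that, except with probability $Le^{-cD^2\ell}$, every pre-activation at $(\zeta,W_0)$ has imaginary part at most $1/4$ in modulus. Call such a point $\zeta$ good.

\medskip
\emph{Step 2: nearby inputs and weights.} The standard bound for Gaussian matrices gives $\|W_0^l\|_{op}\le3\sqrt m$ for all $l$, except with probability $Le^{-cm}\le1/(2m)$. Assume this, and let $\zeta_0$ be good. For $\zeta\in\cU_\rho$ and complex $W$, let $e_l$ be the Euclidean distance between the pre-activations of layer $l$ at $(\zeta,W)$ and at $(\zeta_0,W_0)$. Then
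\[
e_1\le C\big(\sqrt m\,|\zeta-\zeta_0|+\|W-W_0\|\big).
\]
If $e_l\le1/4$, all pre-activations of layer $l$ lie in the strip $|\operatorname{Im}t|\le1/2$. In that case the two vectors $z^l$ have norm at most one and differ by at most $2e_l/\sqrt m$. Hence
\[
e_{l+1}\le6\gamma e_l+\sqrt{q_1}\,\|W-W_0\| .
\]
So there is $C'$, independent of $D$, such that $e_l\le1/4$ for all $l\le L$ whenever
\[
\sqrt m\,|\zeta-\zeta_0|\le e^{-C'L},\qquad \|W-W_0\|\le e^{-C'L}.
\]
Near each such point $z$ is holomorphic, because no pre-activation is close to a pole. Moreover,
\[
\|z(\zeta,W)\|\le1,\qquad \|z(\zeta,W)-z(\zeta_0,W_0)\|\le\tfrac12m^{-1/2}.
\]
Applying the last bound to both $W$ and $W_0$ gives $\|z(\zeta,W)-z(\zeta,W_0)\|\le m^{-1/2}$.

\medskip
\emph{Step 3: all inputs.} The set $\cU_\rho$ has a net of mesh $e^{-C'L}m^{-1/2}$ with at most $e^{C\ell}$ points, where $C$ does not depend on $D$. Choose $D$ so large that $e^{C\ell}Le^{-cD^2\ell}\le1/(2m)$. Then choose $c_0$ and $C_0\ge C'$ as required in Step 1. With probability at least $1-1/m$, all points of the net are good and the operator norm bounds hold. Step 2 now gives the proposition. \qed

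\end{document}
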